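# Counterfactual Models with Restricted Individual Slopes: The Exact Identified Set for a Scalar Dose and Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment gives the law of an outcome at each dose, but not the joint law of one individual's outcomes at several doses. We determine exactly which joint laws are allowed by assumptions on the slopes of individual dose–response curves. The outcome is real, the dose ranges over an interval, and the interventional law is known at every dose. The slopes are either confined to a band or, under regularity conditions, dominated in convex order by a reference law. We prove that the attainable couplings of two potential outcomes are precisely those more concordant than a single coupling, which is given by a shortest-path problem in the dose–outcome plane. A joint law across several doses is attainable if and only if its consecutive pairs are. For normal marginals and a centered Gaussian reference law, the extreme coupling is Gaussian. For real outcomes and arbitrary sets of treatments, we also give sharp upper bounds on conjunctions of threshold and effect-size statements under monotonicity and Lipschitz restrictions. As a by-product, reversal is the most expensive endpoint condition in Brenier's least-action problem on an interval.

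## 1 Introduction

The top rung of *Pearl's causality ladder* concerns individuals (Pearl, 2009). A trial can establish that a dose of 6 works better on average than a dose of 4. It cannot establish what Alice, who received 4 and did badly, would have experienced with 6. The first statement involves two marginal laws, whereas the second involves their *coupling*.

De Lara (2025) isolates this missing ingredient in Markovian structural causal models. Each mechanism becomes a random process indexed by the values of its causes. Interventions fix the marginals of this process, and the analyst chooses its dependence structure, called a *counterfactual conception*.

An analyst, however, rarely believes in an entire process law. They may believe that no patient's outcome decreases with the dose, or that patients with the same outcome react similarly to a small change of dose. Such beliefs are *local*: they concern the slopes of individual curves. Which counterfactual distributions do they allow?

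The unknown is a law on curves, subject to a continuum of marginal constraints. The intermediate doses matter, because patients can only exchange ranks in ways that preserve every marginal along the way. Exact results exist for mean outcomes and for two treatments, and numerical methods exist for laws on curves (see Section 6). To our knowledge, the attainable joint laws have not been described for a continuous dose.

This paper gives that description for a real outcome, a scalar dose and a known causal kernel. It covers a class of restrictions, called *crossing budgets*, which includes monotonicity, Lipschitz bounds, and convex-order bounds on individual slopes. Each such restriction has a *least concordant coupling*, and the identified set consists of all couplings between it and the rank-preserving one.

### 1.1 Outline of the paper

After a motivating example, the paper proceeds as follows:

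- Section 2 fixes the *notation*;
- Section 3 expresses slope restrictions as *crossing budgets*;
- Section 4 contains the *main results*: the exact identified set (Theorem 5) and two theorems for arbitrary treatments (Theorems 4 and 7);
- Section 5 gives *applications*;
- Section 6 discusses *related work*.

All proofs are in Appendix A.

### 1.2 Motivating example

Consider the trial of De Lara (2025, Section 1.2). The outcome at dose $t$ is $Y_t=m(t)+E_t$, where $m$ is known and each $E_t$ is standard normal. We ask for the share of patients who are below the median at dose 4 and above it at dose 6.

That paper illustrates one conception by a Gaussian process $E$ with covariance $\exp(-|t-t'|^2/8)$. Its slope $E'_t$ has law $\mathcal N(0,1/4)$ and is independent of $E_t$. The table compares this choice with weaker beliefs.

| Belief about $E$ | Attainable shares |
|---|---|
| None | $[0,\ 0.5]$ |
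| $\lvert E_6-E_4\rvert\le1$, using these two arms only | $[0,\ 0.341]$ |
| $\lvert E'_t\rvert\le 1/2$, using all arms | $[0,\ 0.191]$ |
| Given $E_t$, the slope is dominated by $\mathcal N(0,1/4)$ in convex order | $[0,\ 0.159]$ |
| The Gaussian process above | $0.146$ |

In the second row, only patients with $E_4\in[-1,0]$ can switch, and exchanging $[-1,0]$ with $[0,1]$ increasingly attains the bound. The third and fourth rows follow from Corollary 8. The intermediate arms thus remove almost half of the range. Moreover, the corollary describes the whole set of couplings, and hence applies to any other query about these two doses.

## 2 Notation and definitions

**Process distributions.** Let $\mathcal X$ be a set of treatments. For $x\in\mathcal X$, let $K(\bullet|x)$ be the law on $\mathbb R$ of the outcome under treatment $x$. We write $\mathcal Q(K)$ for the set of laws $S$ of processes $(Y_x)_{x\in\mathcal X}$ with these marginals, and $S_{x_1,\dots,x_W}$ for their finite-dimensional projections.

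A law is *composable* if it has a jointly measurable version. These are the laws generated by structural equations (De Lara, 2025). Our theorems are stated in $\mathcal Q(K)$. Under the concrete restrictions of Section 3, composability is automatic.

**Crossing probabilities.** A *point* is a pair $p=(x,y)\in\mathcal X\times[-\infty,+\infty]$, with *column* $x$ and *height* $y$. Let $[p]$ be the event $\{Y_x\le y\}$, and define
$$F(p):=\mathbb P([p]),\qquad d_S(p,q):=\mathbb P([p]\setminus[q]).$$
The function $F$ depends only on $K$. The function $d_S$ satisfies the triangle inequality and
$$d_S(p,q)-d_S(q,p)=F(p)-F(q).\tag{1}$$

**Orders.** For couplings with the same marginals, $\gamma\preceq\gamma'$ means that the joint distribution function of $\gamma$ is everywhere at most that of $\gamma'$. We then call $\gamma'$ *more concordant*. It gives a larger expectation to every bounded continuous supermodular function (Tchen, 1980).

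For integrable laws on $\mathbb R$, domination in *convex order* means that the means are equal and that the integrals of $v\mapsto(v-w)_+$ are ordered for every $w$.

**Types and normalizations.** A process is *comonotonic* if all its coordinates are non-decreasing functions of one random variable. It has *two types* if it is a mixture of two comonotonic processes. A *normalization* is a process $E$ with standard normal marginals, from which $Y_x$ is obtained by a non-decreasing transport of $E_x$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

## 3 Local restrictions on counterfactual models

In this section, $\mathcal X$ is a real interval. A *path* is a continuous curve in $\mathcal X\times[-\infty,+\infty]$ along which the dose never decreases. The *basic paths* are the vertical segments, in either direction, and the segments of the two lines $y=\pm\infty$.

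A restriction on slopes limits how many individual curves can cross a path from below. We take this as the definition.

**Definition 1 (Crossing budget).** A crossing budget consists of a set $\mathcal P$ of paths and a cost $c:\mathcal P\to[0,\infty)$ such that:

1. $\mathcal P$ contains the basic paths and is closed under subpaths and concatenation;
2. $c$ is additive under concatenation;
3. $c(\eta)\ge(F(p)-F(q))_+$ for every $\eta\in\mathcal P$ from $p$ to $q$, with equality on basic paths.

A law $S\in\mathcal Q(K)$ *respects* the budget if $d_S(p,q)\le c(\eta)$ for every $\eta\in\mathcal P$ from $p$ to $q$. When the dose of $p$ is at most that of $q$, we set
$$D(p,q):=\inf\{c(\eta):\eta\in\mathcal P\text{ goes from }p\text{ to }q\}.$$

The inequality in the third condition says that the restriction does not contradict $K$. It is necessary by (1), and it makes the comonotonic law respect the budget. To specify a budget, it suffices to give the non-basic pieces that generate $\mathcal P$, with their costs.

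The first family covers monotone and Lipschitz responses.

**Proposition 2 (Slope bands).** *Let $\alpha\le\beta$ be continuous functions on $\mathcal X$, with primitives $A$ and $B$. We allow $\beta\equiv+\infty$, in which case everything involving $B$ is omitted. Assume that $t\mapsto K(\bullet|t)$ is weakly continuous. Assume also that, for every $y$, $F(t,A(t)+y)$ is non-increasing in $t$ and $F(t,B(t)+y)$ is non-decreasing in $t$.*

*Take as pieces the arcs of the graphs of $A+y$ and $B+y$, $y\in\mathbb R$, an arc from $p$ to $q$ having cost $(F(p)-F(q))_+$. This defines a crossing budget. A law $S\in\mathcal Q(K)$ respects it if and only if it has a jointly measurable version whose curves all satisfy*
$$A(t)-A(s)\le Y_t-Y_s\le B(t)-B(s)\qquad(s<t).\tag{2}$$

The monotonicity conditions on $F$ are necessary for (2), and they are testable.

The second family allows unbounded slopes. In smooth models, the mean slope among individuals with outcome $y$ at dose $t$ is identified by $K$ (Hoderlein and Mammen, 2007). What remains to be assumed is the dispersion around this mean.

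**Proposition 3 (Dispersion bounds).** *Assume that the marginals have finite means and that $F$ is $C^1$ on $\mathcal X\times\mathbb R$, with $\rho:=\partial_yF$. Let $\nu(\mathrm dv|t,y)$ be a probability kernel such that:*

- *(a) $\rho(t,y)\int v\,\nu(\mathrm dv|t,y)=-\partial_tF(t,y)$;*
- *(b) $\ell(t,y,w):=\rho(t,y)\int(v-w)_+\,\nu(\mathrm dv|t,y)$ is finite and continuous;*
- *(c) $\sup_t\iint|v|^\kappa\,\nu(\mathrm dv|t,y)\rho(t,y)\,\mathrm dy<\infty$ for some $\kappa>1$.*

*Take as pieces the graphs of $C^1$ functions $h:[s,t]\to\mathbb R$, with cost $\int_s^t\ell(r,h(r),h'(r))\,\mathrm dr$. This defines a crossing budget. A law $S\in\mathcal Q(K)$ respects it if and only if it has a version with locally absolutely continuous curves such that, for almost every $t$, the conditional law of $Y'_t$ given $Y_t$ is almost surely dominated in convex order by $\nu(\bullet|t,Y_t)$.*

## 4 Identified sets

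### 4.1 Increasing concordance

Our first result needs no structure on the treatments. Any increase in the concordance of one pair of worlds can be realized without decreasing that of any other pair.

**Theorem 4 (Lifting).** *Let $\mathcal X$ be any set, $S\in\mathcal Q(K)$, and $x\ne x'$. For every coupling $\gamma\succeq S_{x,x'}$, there exists $S'\in\mathcal Q(K)$ such that*
$$S'_{x,x'}=\gamma\qquad\text{and}\qquad d_{S'}(p,q)\le d_S(p,q)\ \text{ for all points }p,q.$$

Consequently, an assumption that bounds crossing probabilities from above can never exclude a coupling for being too concordant.

### 4.2 The least concordant model

Each value of $D$ bounds one counterfactual probability. The main theorem shows that these bounds are attained simultaneously and that there is no other constraint.

**Theorem 5 (Exact identified set).** *Let $\mathcal X$ be a real interval, equipped with a crossing budget.*

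1. *For every $s\in\mathcal X$, some $S^*\in\mathcal Q(K)$ respects the budget and satisfies*
$$\mathbb P(Y_s\le a,\ Y_t\le b)=F(s,a)-D\big((s,a),(t,b)\big)\tag{3}$$
*for all $t\ge s$ and all $a,b$. In particular, the right-hand side is the distribution function of a coupling $\gamma^*_{s,t}$.*
2. *Let $t_1<\dots<t_W$, and let $Q$ be a law on $\mathbb R^W$ with marginals $K(\bullet|t_w)$. Then $Q=S_{t_1,\dots,t_W}$ for some $S\in\mathcal Q(K)$ respecting the budget if and only if*
$$Q_{w,w+1}\succeq\gamma^*_{t_w,t_{w+1}}\qquad\text{for every }w<W.$$

Under Propositions 2 and 3, every such $Q$ is produced by a structural equation. Sharp bounds on a two-world expectation therefore reduce to a static transport problem under the constraint $\gamma\succeq\gamma^*_{s,t}$. For bounded continuous supermodular queries, the extremes are attained at $\gamma^*_{s,t}$ and at the comonotonic coupling.

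De Lara (2025) points out that there is in general no countermonotonic conception across three or more worlds. The law $S^*$ provides a substitute: relative to a baseline dose, it is as discordant as the restriction permits at all higher doses at once.

**Remark 6 (The continuum of doses is needed).** Suppose that there are only two doses, that both marginals are uniform on $\{1,2,3\}$, and that $|Y_1-Y_0|\le1$. Exchanging 1 with 2 is admissible, and so is exchanging 2 with 3. An admissible coupling less concordant than both would send both 1 and 3 to 2, which violates the marginal. Hence no least concordant coupling exists in this case.

### 4.3 Arbitrary treatments

For general treatments, single queries still have an exact answer. Call a pair of points $(p,q)$ an *implication*, read as "$[p]$ implies $[q]$". For example:

- $Y_{x'}-Y_x\le\delta$ is the family of implications $((x,y),(x',y+\delta))$, $y\in\mathbb R$;
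- $Y_x\le a$ is the implication $((x,+\infty),(x,a))$;
- $Y_x>b$ is the implication $((x,b),(x,-\infty))$.

Let $\Gamma$ be a set of implications representing the assumption. We include in it the trivial ones, namely $((x,y),(x,y'))$ for $y\le y'$ and all pairs of points with the same infinite height. A law $S$ *satisfies* $\Gamma$ if $d_S$ vanishes on $\Gamma$.

Let $\Lambda$ be a second set of implications representing the query. We write $S(\Lambda)$ for the infimum, over finite subsets of $\Lambda$, of the probability that all their implications hold. For countably many statements of the three kinds above, this is the ordinary probability of their conjunction.

**Theorem 7 (Sharp bounds for conjunctions).** *Let $\mathcal X$ be any set, and assume that $F(p)\le F(q)$ for all $(p,q)\in\Gamma$. Form a directed graph on the points, with*

- *an arc $p\to q$ of length $F(q)-F(p)$ for each $(p,q)\in\Gamma$;*
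- *an arc $q\to p$ of length $0$ for each $(p,q)\in\Gamma\cup\Lambda$.*

*The maximum of $S(\Lambda)$ over the laws $S\in\mathcal Q(K)$ satisfying $\Gamma$ equals the distance from height $-\infty$ to height $+\infty$. It is attained by a process with two types.*

The hypothesis on $F$ is necessary for $\Gamma$ to be satisfiable. If $\mathcal X$ is a separable metric space and $\Gamma$ includes a Lipschitz bound, all these laws have Lipschitz versions and are composable.

With two treatments and no assumption, the query $Y_1-Y_0\le\delta$ gives $1+\inf_y\{F(1,y+\delta)-F(0,y)\}$, the bound of Makarov (1982). The theorem also covers vector treatments, monotonicity for a partial order, and queries such as the share of individuals for whom a given treatment is optimal.

## 5 Applications

### 5.1 Normalizations

When the restriction is placed on a normalization, the shortest-path problem can have a closed form.

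**Corollary 8 (Closed forms).** *Let $\mathcal X$ be an interval, let $s<t$, and let all marginals be standard normal.*

1. *Under the dispersion bound $\nu=\mathcal N(0,\lambda^2)$, $\lambda>0$, the coupling $\gamma^*_{s,t}$ is Gaussian with correlation $\cos(\min\{\pi,\lambda(t-s)\})$.*
2. *Under the slope band $[-L,L]$, set $\delta:=L(t-s)$. The distribution function of $\gamma^*_{s,t}$ equals $\Phi(\min\{a,b\})$ if $|a-b|>\delta$, and otherwise equals*
$$\max\Big\{\Phi\big(\tfrac{a+b-\delta}2\big),\ \Phi(a)+\Phi(b)-\Phi\big(\tfrac{a+b+\delta}2\big)\Big\}.$$

The first item gives a reason to use Gaussian normalizations. Among all normalizations obeying this dispersion bound, Gaussian ones attain both extremes of every bounded continuous supermodular two-world query. This holds for any causal kernel, since non-decreasing transports preserve the concordance order.

### 5.2 Variance bounds

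An analyst may prefer to bound only the variance of the slopes. Each crossing probability then has a sharp bound of Riemannian form.

**Corollary 9 (Variance of slopes).** *Let $\mathcal X$ be an interval. Assume that the marginals have finite means and that $F$ is $C^1$ with $\rho>0$. Set $\bar v:=-\partial_tF/\rho$, and let $\sigma(t,y)\ge0$ be continuous with $\sup_t\int(\bar v^2+\sigma^2)\rho\,\mathrm dy<\infty$. Consider the laws in $\mathcal Q(K)$ with locally absolutely continuous curves such that*
$$\mathbb E\big[(Y'_t-\bar v(t,Y_t))^2\mid Y_t\big]\le\sigma(t,Y_t)^2\quad\text{for almost every }t.$$
*For $p=(s,a)$ and $q=(t,b)$ with $s<t$, the maximum of $\mathbb P(Y_s\le a,Y_t>b)$ over this class is*
$$\frac12\Big(F(p)-F(q)+\inf_\eta\int_\eta\sqrt{\mathrm dF^2+\sigma^2\rho^2\,\mathrm dt^2}\Big).$$
*The infimum runs over paths from $p$ to $q$ made of basic paths and $C^1$ graphs, the lines $y=\pm\infty$ having length zero.*

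Here we claim sharpness for each pair $(p,q)$ separately.

### 5.3 Mediation

Because a single coupling attains all the bounds in Theorem 5, the bounds of two mechanisms can be combined.

Consider a Markovian chain $\mathtt t\to\mathtt m\to\mathtt y$ with known kernels. The curves $t\mapsto M_t$ are restricted as in Proposition 2 or 3. The curves $m\mapsto Y_m$, defined on $\mathbb R$, have slopes in a constant band $[\alpha,\beta]\subset(0,\infty)$ compatible with their kernel. Their inverses $y\mapsto\tau_y$ have slopes in $[1/\beta,1/\alpha]$ and known marginals, since $\mathbb P(\tau_y<m)=\mathbb P(Y_m>y)$.

**Corollary 10 (One mediator).** *Over these structural causal models,*
$$\max\mathbb P(Y_{M_s}\le a,\ Y_{M_t}>b)=\mathbb P(M^*_s\le\tau^*_a,\ M^*_t>\tau^*_b),$$
*where $(M^*_s,M^*_t)$ and $(\tau^*_a,\tau^*_b)$ are independent and follow their least concordant couplings.*

### 5.4 Least action

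Let $\mathcal X=[0,1]$. A global measure of roughness is the *action*
$$\mathcal A(S):=\sup_{0=t_0<\dots<t_n=1}\ \sum_{k=1}^n\frac{\mathbb E(Y_{t_k}-Y_{t_{k-1}})^2}{t_k-t_{k-1}}.$$
When finite, it equals $\mathbb E\int_0^1|Y'_t|^2\,\mathrm dt$ for an absolutely continuous version. Let $\mathcal A(\gamma)$ be its infimum over $S\in\mathcal Q(K)$ with $S_{0,1}=\gamma$. For uniform marginals, this is the problem of Brenier (1989) for generalized incompressible flows on an interval.

**Corollary 11 (Reversal is the most expensive coupling).** *If $\gamma\preceq\gamma'$, then $\mathcal A(\gamma')\le\mathcal A(\gamma)$. The maximum of $\mathcal A(\gamma)$ over all couplings is $\pi^2/3$ when all marginals are uniform on $[-1,1]$, and $\pi^2$ when they are standard normal. It is attained at $Y_1=-Y_0$.*

The uniform case answers the question of Rahman, Virág and Vizer (2019) of whether reversal realizes the diameter of the space of permutons. We are not aware of an earlier proof.

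## 6 Related work

### 6.1 Bounds on counterfactual distributions

Without restrictions, joint laws of potential outcomes are bounded by the Fréchet–Hoeffding and Makarov inequalities (Heckman, Smith and Clements, 1997; Tian and Pearl, 2000; Fan and Park, 2010). Frandsen and Lefgren (2021) and Chaoge et al. (2026) tighten such bounds through assumptions on the dependence itself. Theorem 5 instead derives the dependence restriction from beliefs about slopes. Balakrishnan, Kennedy and Wasserman (2025) study the conservative end of the identified set, where individual effects are smallest.

For two ordered outcomes, Kim (2014) bounds the distribution of effects, and Arnold, Molchanov and Ziegel (2020) and Nutz and Wang (2022) describe the extreme coupling. These results involve two marginals only. Remark 6 shows that an extreme coupling need not exist in that setting once the restriction is two-sided.

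### 6.2 Shape restrictions

Manski (1997) introduced monotone treatment response, and Kim, Kwon, Kwon and Lee (2018) studied smoothness restrictions. Zhang (2026) gives sharp bounds on conditional means and average effects for continuous treatments. That line of work addresses confounding, whereas we take the interventional laws as known and target their coupling. Costa and Gunsilius (2026) give a general numerical method for identification problems over response paths.

### 6.3 Mathematical antecedents

Several ingredients of our proofs are classical.

- The transfers between cells in Theorem 4 are those of Tchen (1980). We lift them to whole curves.
- Exchanging the tails of crossing paths is a standard planar argument. Theorem 5 is a directed, continuous relative, with prescribed marginals, of the flow theorem of Okamura and Seymour (1981) and of Crofton representations of planar metrics (Ambartzumian, 1976).
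- For permutations, its analogue is the description of Bruhat intervals by subwords (Björner and Brenti, 2005). Defant (2025) studies the associated Demazure product for permutons.
- Shortest-path formulas for cumulative flows appear in traffic theory (Daganzo, 2005).
- Submodularity is used to compute bounds with given marginals by Natarajan, Padmanabhan and Ramachandra (2023), in a spirit close to Theorem 7.
- Corollary 9 uses the mean–variance inequality of Scarf (1958).
- The cost of reversal in Corollary 11 is known (Brenier, 1989; Rahman, Virág and Vizer, 2019). What we add is that no coupling costs more.

## 7 Conclusion

For a real outcome and a scalar dose, a crossing budget leaves exactly an interval of couplings in the concordance order. An analyst can therefore state a local belief about individual responses and obtain all the counterfactual distributions that it allows.

Our analysis assumes that the kernel is known and does not address estimation. It treats one mechanism at a time, except in Corollary 10. It does not describe the whole identified set for vector treatments or for variance and action bounds, and it does not cover restrictions on curvature.

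## Appendix A. Proofs

### A.1 Two lemmas

**Lemma 12 (Compactness).** *For weak convergence of finite-dimensional projections, $\mathcal Q(K)$ is compact and each map $S\mapsto d_S(p,q)$ is continuous.*

*Proof.* The couplings of finitely many fixed marginals form a compact set. By Kolmogorov's extension theorem, $\mathcal Q(K)$ is the closed subset of consistent families in the product of these sets, so it is compact. The indicator of a half-line can be approximated in $L^1(K(\bullet|x))$ by continuous functions with values in $[0,1]$. Since the marginals are fixed, $S\mapsto d_S(p,q)$ is thus a uniform limit of continuous maps. ∎

**Lemma 13 (Mixtures of types).** *Suppose that $F=G_1+\dots+G_n$, where each $G_j(x,\bullet)$ is non-decreasing, $G_j(x,-\infty)=0$, and $G_j(x,+\infty)=m_j$ does not depend on $x$. Then there exist a process $Y$ with marginals $K$ and a random index $J$ such that $\mathbb P(J=j)=m_j$, the process is comonotonic given $J$, and*
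$$\mathbb P\big(\{J=j\}\cap([p]\setminus[q])\big)=(G_j(p)-G_j(q))_+.$$

*Proof.* The increments of $G_j(x,\bullet)$ are bounded by those of $F(x,\bullet)$. Hence $G_j(x,\bullet)$ is right-continuous, with limits $0$ and $m_j$ at $-\infty$ and $+\infty$. Draw $J$ with probabilities $m_j$, then $U$ uniformly on $(0,m_J)$, and set $Y_x:=\inf\{y:G_J(x,y)\ge U\}$. Then $[p]=\{U\le G_J(p)\}$, which gives every claim. ∎

### A.2 Proofs of Section 3

Every $S\in\mathcal Q(K)$ meets the budget on basic paths. By the triangle inequality, it respects the budget as soon as it meets it on the other pieces.

**Proof of Proposition 2.** Since $F$ is monotone along each piece, the cost is additive under subdivision, and Definition 1 holds.

An arc of $B+y$ has cost zero. Meeting the budget on it means
$$\mathbb P\big(Y_s-B(s)\le y<Y_t-B(t)\big)=0.$$
An arc of $A+y$ from $p$ to $q$ has cost $F(p)-F(q)$. By (1), meeting the budget on it means $d_S(q,p)=0$, that is,
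$$\mathbb P\big(Y_t-A(t)\le y<Y_s-A(s)\big)=0.$$
Letting $y$ vary, $S$ respects the budget if and only if (2) holds almost surely for each $s<t$.

It remains to construct the version. Let $R$ be a countable dense subset of $\mathcal X$ containing any endpoints of $\mathcal X$ that belong to it. After discarding a null set, (2) holds on $R$. The process
$$\tilde Y_t:=A(t)+\inf_{r\in R,\ r\ge t}(Y_r-A(r))$$
is jointly measurable and satisfies (2) everywhere, by passage to the limit. For each $t$, we have $\tilde Y_t\ge Y_t$ almost surely, and the two variables have the same law by weak continuity. They are therefore almost surely equal. ∎

**Proof of Proposition 3.** By (a), $\ell(r,h,h')\ge-\frac{\mathrm d}{\mathrm dr}F(r,h(r))$. Since also $\ell\ge0$, Definition 1 holds.

*Domination implies the budget.* Set $Z:=Y-h$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon,\infty)$. Then
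$$\mathbb E\big(\chi(Z_t)-\chi(Z_s)\big)_+\le\int_s^t\mathbb E\big[\chi'(Z_r)(Z'_r)_+\big]\mathrm dr\le\int_s^t\!\!\int\chi'(z)\,\ell(r,h(r)+z,h'(r))\,\mathrm dz\,\mathrm dr.$$
As $\varepsilon\to0$, the left side tends to $\mathbb P(Z_s\le0<Z_t)$. By (b), the right side tends to the cost of $h$.

*The budget implies domination.* Let $\theta\ge0$ be bounded and continuous, with primitive $\Theta$. Integrate the budget of the segment $r\mapsto y+w(r-s)$ against $\theta(y)\,\mathrm dy$. This gives
$$\mathbb E\big(\Theta(Y_t-w(t-s))-\Theta(Y_s)\big)_+\le\int_s^t\!\!\int\theta(y)\,\ell(r,y+w(r-s),w)\,\mathrm dy\,\mathrm dr.\tag{4}$$

First take $\theta=1$, and consider the mixture $(t-s)^{-1}\int_s^t\int\nu(\bullet|r,y)\rho(r,y)\,\mathrm dy\,\mathrm dr$. By (a), its mean is $(t-s)^{-1}\int(F(s,y)-F(t,y))\,\mathrm dy$, which is also the mean of $(Y_t-Y_s)/(t-s)$. By (4), the mixture thus dominates this quotient in convex order. Condition (c) yields $\mathbb E|Y_t-Y_s|^\kappa\le C|t-s|^\kappa$.

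For a fixed $t_0$, the map $t\mapsto Y_t-Y_{t_0}$ is therefore Lipschitz into the reflexive space $L^\kappa$. It is differentiable almost everywhere and is the Bochner integral of its derivative $Y'$. This provides a version with locally absolutely continuous curves.

Now let $s$ be a point of differentiability and let $\theta$ have compact support. Dividing (4) by $t-s$ and letting $t\downarrow s$ gives
$$\mathbb E\big[\theta(Y_s)(Y'_s-w)_+\big]\le\int\theta(y)\ell(s,y,w)\,\mathrm dy.$$
Differentiating $\mathbb E\,\Theta(Y_t)=\text{constant}-\int\theta(y)F(t,y)\,\mathrm dy$ gives
$$\mathbb E[\theta(Y_s)Y'_s]=-\int\theta(y)\,\partial_tF(s,y)\,\mathrm dy.\tag{5}$$
Since $\theta$ is arbitrary and rational values of $w$ suffice, the last two displays prove conditional domination in convex order. ∎

### A.3 Proofs of Section 4

**Proof of Theorem 4.** Fix thresholds $-\infty=y_0<\dots<y_n=+\infty$. For $S'\in\mathcal Q(K)$, let $\Delta(i,j)$ be the distribution function of $\gamma$ minus that of $S'_{x,x'}$, evaluated at $(y_i,y_j)$. It vanishes when $i$ or $j$ belongs to $\{0,n\}$.

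The set of $S'$ with $d_{S'}\le d_S$ and $\Delta\ge0$ contains $S$ and is compact. Choose $S'$ in it minimizing $\sum_{i,j}\Delta(i,j)$. We show that $\Delta=0$. The theorem then follows from Lemma 12, by the finite intersection property over all finite sets of thresholds.

*Finding two discordant cells.* Suppose that $\Delta\ne0$. Call $(y_{i-1},y_i]\times(y_{j-1},y_j]$ the cell $(i,j)$. Let $(i,j)$ be lexicographically first with $\Delta(i,j)>0$, and let $j'>j$ be smallest with $\Delta(i,j')=0$. Since row $i-1$ of $\Delta$ vanishes, the mass of cell $(i,j')$ under $S'_{x,x'}$ exceeds its mass under $\gamma$ by $\Delta(i,j'-1)>0$.

Let $i'>i$ be smallest such that $\Delta(i',l)=0$ for some $l$ with $j\le l<j'$. On the block of rows $i+1,\dots,i'$ and columns $j,\dots,l$, the mass under $S'_{x,x'}$ exceeds that under $\gamma$ by $\Delta(i,l)+\Delta(i',j-1)>0$. Some cell $(i'',j'')$ of this block therefore has positive mass. By the choice of $i'$ and $j'$,
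$$\Delta(u,v)>0\qquad\text{for }i\le u<i'',\quad j''\le v<j'.\tag{6}$$

*Sorting the curves.* Let $Y$ and $\tilde Y$ be independent processes, whose laws are $S'$ conditioned on the cells $(i,j')$ and $(i'',j'')$ respectively. With pointwise minima and maxima, define
$$S'':=S'+\varepsilon\big(\mathrm{Law}(Y\wedge\tilde Y)+\mathrm{Law}(Y\vee\tilde Y)-\mathrm{Law}(Y)-\mathrm{Law}(\tilde Y)\big).$$
For small $\varepsilon>0$, this is a probability. It has the same marginals as $S'$, because sorting preserves the pair of values at each treatment.

Next, consider the crossing event $[p]\setminus[q]$. If it holds for the minimum or for the maximum, then it holds for $Y$ or for $\tilde Y$. If it holds for both the minimum and the maximum, then it holds for both $Y$ and $\tilde Y$. Hence $d_{S''}\le d_{S'}$.

Finally, the sorted curves fall in the cells $(i,j'')$ and $(i'',j')$. Thus $\Delta$ decreases by $\varepsilon$ on the non-empty rectangle (6) and is unchanged elsewhere. For small $\varepsilon$, this contradicts minimality. ∎

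**Proof of Theorem 5.**

*Step 1: paths that change order meet.* Consider two paths from column $s$ to column $t$. Suppose that the first starts weakly below the second and ends weakly above it. We claim that they meet.

Otherwise, in every column of $[s,t]$, their slices are disjoint compact intervals, so one lies strictly above the other. By compactness of the paths, the columns where the first is above form a closed set, and so do those where it is below. These non-empty sets partition $[s,t]$, which is impossible.

When two paths of $\mathcal P$ meet, we may exchange their tails at a common point. This yields two paths of $\mathcal P$ with the same total cost.

*Step 2: two properties of $D$.* We work on the doses $t\ge s$, and write
$$D_a(q):=D((s,a),q),\qquad H_a(q):=F(s,a)-D_a(q).$$
The basic paths and the third condition of Definition 1 give
$$H_{-\infty}=0,\quad H_{+\infty}=F,\quad H_a(t,-\infty)=0,\quad H_a(t,+\infty)=F(s,a),\quad H_a(s,y)=F(s,a\wedge y).\tag{7}$$

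**(i)** *For $a<a'$, the function $H_{a'}-H_a$ is non-decreasing in each column.*

Indeed, let $p$ lie below $q$ in one column. A path from $(s,a)$ to $q$ meets any path from $(s,a')$ to $p$. Exchanging tails gives $D_a(p)+D_{a'}(q)\le D_a(q)+D_{a'}(p)$, which is the claim.

**(ii)** *If the dose of $p$ is at most that of $q$, then $g(a):=D_a(q)-D_a(p)$ is quasi-concave.*

Let $a_1<a_2<a_3$. Take $\varepsilon$-optimal paths $\eta_1$ and $\eta_3$ from $(s,a_1)$ and $(s,a_3)$ to $p$, and an $\varepsilon$-optimal path $\eta_2$ from $(s,a_2)$ to $q$. The path $\eta_2$ visits the column of $p$. If it does so weakly below $p$, it meets $\eta_1$. Otherwise, it meets $\eta_3$. Exchanging tails gives, for some $i\in\{1,3\}$,
$$D_{a_i}(q)+D_{a_2}(p)\le D_{a_i}(p)+D_{a_2}(q)+2\varepsilon.$$
Letting $\varepsilon\to0$ yields $g(a_2)\ge\min\{g(a_1),g(a_3)\}$.

*Step 3: finitely many types.* Fix $-\infty=a_0<\dots<a_n=+\infty$ and set $G_j:=H_{a_j}-H_{a_{j-1}}$. By (7) and (i), Lemma 13 applies, with $m_j=F(s,a_j)-F(s,a_{j-1})$. Let $S$ be the resulting law.

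For $p$ and $q$ as in (ii), we have $G_j(p)-G_j(q)=g(a_j)-g(a_{j-1})$. A quasi-concave sequence is non-decreasing up to a maximizer and non-increasing afterwards. Since $g(a_0)=0$, we obtain
$$d_S(p,q)=\sum_{j=1}^n\big(g(a_j)-g(a_{j-1})\big)_+=\max_{0\le j\le n}g(a_j)\le D(p,q),$$
where the last inequality follows by concatenating paths. Thus $S$ respects the budget on the doses $t\ge s$.

By (7), $G_j(s,a_k)$ equals $m_j$ if $j\le k$ and $0$ otherwise. Therefore
$$d_S((s,a_k),q)=\sum_{j\le k}(m_j-G_j(q))=D_{a_k}(q),$$
which is (3) for $a\in\{a_0,\dots,a_n\}$.

By Lemma 12 and the finite intersection property, a single law respects the budget on the doses $t\ge s$ and satisfies (3) for every $a$.

*Step 4: gluing.* Cut $\mathcal X$ at finitely many doses. Suppose that a law respects the budget on each resulting subinterval, cut points included. Then it respects the budget on $\mathcal X$: split a path at the cut columns and apply the triangle inequality.

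Extend the law of Step 3 to the doses below $s$ by the conditional law, given $Y_s$, of the comonotonic process. These conditional laws define consistent finite-dimensional distributions. The extension respects the budget, which proves item 1.

In item 2, necessity follows from $d_S\le D$. For sufficiency, apply Theorem 4 to the law of item 1 with baseline $t_w$. It gives a law $S^{(w)}$ that respects the budget and whose projection on $(t_w,t_{w+1})$ is $Q_{w,w+1}$.

Draw $(Y_{t_w})_w$ from $Q$. Conditionally on these values, fill the gaps independently, using the conditional law of $S^{(w)}$ given its two endpoints. Outside $[t_1,t_W]$, use the comonotonic process conditioned on the nearest endpoint. This again defines consistent finite-dimensional distributions. The resulting law respects the budget on each subinterval, and hence on $\mathcal X$. ∎

**Proof of Theorem 7.** Let $m$ be the stated distance, and let $S$ satisfy $\Gamma$. Fix a finite walk from height $-\infty$ to height $+\infty$. Let $V$ be the event that the implications of $\Lambda$ used by this walk all hold, and set $h(p):=\mathbb P(V\cap[p])$.

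Along an arc $p\to q$ of the first kind, $h(q)-h(p)\le d_S(q,p)=F(q)-F(p)$ by (1). Along an arc of the second kind, $h$ does not increase. Summing shows that $\mathbb P(V)$ is at most the length of the walk. Hence $S(\Lambda)\le m$.

Conversely, let $G_1(p)$ be the distance from height $-\infty$ to $p$, and set $G_2:=F-G_1$. The arcs of the second kind give $G_1(p)\le G_1(q)$ for $(p,q)\in\Gamma\cup\Lambda$. Those of the first kind give $G_2(p)\le G_2(q)$ for $(p,q)\in\Gamma$. Because $\Gamma$ contains the trivial implications, Lemma 13 applies with masses $m$ and $1-m$. The resulting law satisfies $\Gamma$, and each implication of $\Lambda$ holds almost surely on $\{J=1\}$. It therefore attains $m$. ∎

### A.4 Proofs of Section 5

**Proof of Corollary 8.** *Item 1.* Let $\xi_1,\xi_2$ be independent standard normal variables, and set
$$E_r:=\xi_1\cos\lambda(r-s)+\xi_2\sin\lambda(r-s).$$
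Its slope has law $\mathcal N(0,\lambda^2)$ and is independent of $E_r$, so its law $S$ respects the budget.

If $\lambda(t-s)\ge\pi$, freeze the process after the dose $s+\pi/\lambda$. It still respects the budget, and $E_t=-E_s$ is the least concordant of all couplings.

Otherwise, fix real $a,b$, and choose $a'$ such that $h(r):=a\cos\lambda(r-s)+a'\sin\lambda(r-s)$ satisfies $h(t)=b$. Almost surely, $E-h$ has at most one zero in $[s,t]$. Up to a null set, $\{E_s\le a,E_t>b\}$ is thus the event that $E_r=h(r)$ and $E'_r>h'(r)$ for some $r\in(s,t)$. In polar coordinates for $(\xi_1,\xi_2)$ around $(a,a')$, its probability is
$$\int_s^t\!\!\int_0^\infty\lambda R\,\varphi(h(r))\,\varphi\big(R+h'(r)/\lambda\big)\,\mathrm dR\,\mathrm dr=\int_s^t\ell(r,h(r),h'(r))\,\mathrm dr.$$
Hence $D\le d_S$ at the pair $((s,a),(t,b))$. The reverse inequality holds because $S$ respects the budget, so $S_{s,t}=\gamma^*_{s,t}$.

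*Item 2.* If $|a-b|>\delta$, a path with monotone height joins the two points. Its cost is $(\Phi(a)-\Phi(b))_+$, which gives the claim.

Suppose that $|a-b|\le\delta$. The two terms in the statement come from the paths with a single turn, at heights $(a+b-\delta)/2$ and $z^*:=(a+b+\delta)/2$. We show that one of them is optimal.

If a path traverses height $y$ exactly $N(y)$ times, its cost is $\frac12(\Phi(a)-\Phi(b)+\int N\varphi)$. Let $[z_-,z_+]$ be its range of heights. Reflection preserves $\int N\varphi$, so we may assume $z_+\ge|z_-|$. We have $N\ge1$ between $a$ and $b$, and $N\ge2$ between $a\vee b$ and $z_+$. If $z_+\ge z^*$, the path therefore costs at least as much as the one turning at $z^*$.

If $z_+<z^*$, the path stays at finite heights, so $\int N\ge\delta$. Beyond the traversals just counted, it has vertical length at least $2(z^*-z_+)$. This length carries weight at least $\varphi(z_+)$, which bounds $\varphi$ on $[z_+,z^*]$. The same conclusion follows. ∎

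**Proof of Corollary 9.** Let $T$ have density $\frac12(1+u^2)^{-3/2}$, so that $\mathbb E|T-w|=\sqrt{1+w^2}$. Let $\nu(\bullet|t,y)$ be the law of $\bar v(t,y)+\sigma(t,y)T$. Proposition 3 applies with $\kappa=3/2$ and
$$\ell=\tfrac12\rho\Big(\bar v-w+\sqrt{\sigma^2+(\bar v-w)^2}\Big).$$
Along a graph of slope $w$, we have $\mathrm dF=\rho(w-\bar v)\,\mathrm dt$. The expression in the statement is therefore $D(p,q)$.

For a law in the class, $\mathbb E|Y'_t|^2$ is essentially bounded. Hence (5) holds at almost every dose, and the conditional mean of $Y'_t$ is $\bar v$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\big[|Y'_t-w|\mid Y_t\big]\le\sqrt{\sigma^2+(\bar v-w)^2}\qquad\text{for all }w.\tag{8}$$
This is domination by $\nu$, so $d_S(p,q)\le D(p,q)$.

For attainment, use Step 3 of the proof of Theorem 5 with the single finite threshold $a$, extended to lower doses as in Step 4. This law attains $D(p,q)$. By Proposition 3, it has conditional mean slope $\bar v$ and satisfies (8).

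At doses $t>s$, the variable $U$ of Lemma 13 equals $G_J(t,Y_t)$, because $G_J(t,\bullet)$ is continuous. Thus $Y'_t$ takes at most two values given $Y_t$. At lower doses the process is comonotonic, and the slope takes one value. Choose $w$ as the midpoint of these values. The left side of (8) is then $\sqrt{\mathrm{Var}(Y'_t|Y_t)+(\bar v-w)^2}$, so the conditional variance is at most $\sigma^2$. ∎

**Proof of Corollary 10.** The event equals $\{M_s\le\tau_a,\ M_t>\tau_b\}$, and the processes $M$ and $\tau$ are independent. Conditionally on $\tau$, replacing $(M_s,M_t)$ by $(M^*_s,M^*_t)$ cannot decrease its probability. Given $(M^*_s,M^*_t)=(m,m')$, the probability is
$$\mathbb P(\tau_b<m')-\mathbb P(\tau_a<m,\ \tau_b<m'),$$
which is largest for $(\tau^*_a,\tau^*_b)$.

For attainment, take independent processes $M^*$ and $\tau^*$ from Theorem 5, in the versions given by Section 3. The curves of $\tau^*$ are increasing bi-Lipschitz bijections of $\mathbb R$. Their inverses form a jointly measurable process with the required slopes and marginals. ∎

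**Proof of Corollary 11.** For any $S\in\mathcal Q(K)$,
$$\mathbb E(Y_t-Y_s)^2=2\iint_{y<y'}\Big[d_S\big((s,y),(t,y')\big)+d_S\big((t,y),(s,y')\big)\Big]\mathrm dy\,\mathrm dy'.$$
Hence $d_{S'}\le d_S$ implies $\mathcal A(S')\le\mathcal A(S)$, and Theorem 4 gives the monotonicity. In both examples, reversal is the least concordant of all couplings, so it maximizes $\mathcal A$.

It remains to compute its action. Let $v$ be the common variance of the marginals. Take $Y_t=\xi_1\cos\pi t+\xi_2\sin\pi t$, where $\xi$ is uniform on the unit sphere of $\mathbb R^3$ in the uniform case and standard Gaussian in the normal case. This process has the required marginals, satisfies $Y_1=-Y_0$, and has action $\pi^2v$.

Conversely, a reversal with finite action is a continuous curve between antipodal points of the sphere of radius $\sqrt v$ in $L^2$. Its length is at least $\pi\sqrt v$. By the Cauchy–Schwarz inequality, its action is at least the square of its length. ∎

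## References

Ambartzumian, R. V. (1976). A note on pseudo-metrics on the plane. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 37.

Arnold, S., Molchanov, I. and Ziegel, J. F. (2020). Bivariate distributions with ordered marginals. *J. Multivariate Anal.* 177.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2025). Conservative inference for counterfactuals. *J. Causal Inference*.

Björner, A. and Brenti, F. (2005). *Combinatorics of Coxeter Groups*. Springer.

Brenier, Y. (1989). The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.* 2.

Chaoge, J., Han, K., Liu, F. and Wu, P. (2026). Probabilities of causation for continuous outcomes: bounds and identification. arXiv:2605.01883.

Costa, B. N. and Gunsilius, F. F. (2026). Partial identification with entropy regularized optimal transport. arXiv:2609.40156.

Daganzo, C. F. (2005). A variational formulation of kinematic waves: basic theory and complex boundary conditions. *Transportation Research B* 39.

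Defant, C. (2025). Permutons from Demazure products. Preprint.

De Lara, L. (2025). Canonical representations of Markovian structural causal models: a framework for counterfactual reasoning. arXiv:2507.16370.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Frandsen, B. R. and Lefgren, L. J. (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program. *Quantitative Economics* 12.

Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.

Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* 75.

Kim, J. H. (2014). Identifying the distribution of treatment effects under support restrictions. Preprint.

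Kim, W., Kwon, K., Kwon, S. and Lee, S. (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics* 9.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26.

Manski, C. F. (1997). Monotone treatment response. *Econometrica* 65.

Natarajan, K., Padmanabhan, D. and Ramachandra, A. (2023). Distributionally robust optimization through the lens of submodularity. Preprint.

Nutz, M. and Wang, R. (2022). The directional optimal transport. *Ann. Appl. Probab.* 32.

Okamura, H. and Seymour, P. D. (1981). Multicommodity flows in planar graphs. *J. Combin. Theory B* 31.

Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.

Rahman, M., Virág, B. and Vizer, M. (2019). Geometry of permutation limits. *Combinatorica* 39.

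Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* 8.

Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28.

Zhang, J. (2026). Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278.
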